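\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{cite}
\usepackage{hyperref}
\SetArgSty{textnormal}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bigo}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\title{Hierarchical $\cF$-Clustering for Every Hereditary Halting Rule:\\
Approximation and Hardness via Flat Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Hierarchical $\cF$-Clustering}, introduced by Szyfelbein and Dereniowski, a graph is cut recursively until every cluster belongs to a class $\cF$, and the cuts are charged by Dasgupta's objective. Their algorithm requires a special kind of covering linear program for $\cF$, and its ratio is at least logarithmic. We determine the approximability of the problem, up to a factor $\bigo(\log^{3/2}n)$, for \emph{every} hereditary class. The result holds even when leaves also pay a loss, such as their distance to a center or their number of mislabeled points.

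The governing quantity is the ratio $\alpha$ of the flat problem, in which all edges are deleted at once. Any $\alpha$-approximation for it, used as a black box, gives an $\bigo(\alpha\sqrt{\log n})$-approximation for the hierarchical problem. Conversely, a hierarchical $\gamma$-approximation gives a flat $\bigo(\gamma\log n)$-approximation. If the flat algorithm rounds a relaxation with a natural exchange property, the ratio improves to $\bigo(\alpha+\sqrt{\log n})$ and the hierarchy adds no factor to the loss. We obtain ratio $\bigo(\sqrt{\log n})$ for leaves that are bipartite, have bounded treewidth, exclude finitely many connected subgraphs, or pay an arbitrary labeling or dissimilarity loss. Finally, every nontrivial hereditary class is at least as hard as classical \textsc{Hierarchical Clustering}, and the non-hereditary class of graphs of diameter at most $d\ge2$ is NP-hard to approximate within $n^{1-\epsilon}$.
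\end{abstract}

\noindent\textbf{Keywords:} Hierarchical $\cF$-Clustering, Edge Deletion, Sparsest Cut, Metric Labeling, Round-or-Cut, Approximation Algorithms.

\section{Introduction}

Let $G=(V,E,c,w)$ be a graph whose edge costs $c$ measure similarity and whose vertices have weights $w$. A \emph{clustering tree} $T$ assigns a subgraph $G_u$, called a \emph{cluster}, to each of its nodes $u$. The root has the cluster $G$. An internal node $u$ deletes a set $S_u$ of edges, and its children are the components of $G_u\setminus S_u$. Dasgupta's objective~\cite{Das16} charges every deleted edge in proportion to the weight of the cluster from which it is deleted:
\[
\cost(T)=\sum_{u}c(S_u)\cdot w(G_u).
\]
In \textsc{Hierarchical Clustering} (\textsc{HC}) all leaves must be single vertices. Szyfelbein and Dereniowski~\cite{SD26} proposed to stop earlier. Their problem \textsc{HC-$\cF$} only asks that all leaves belong to a class $\cF$. They obtained ratio $\bigo(\log n\log\log n)$ for trees and $\bigo(\log n)$ for clusters of bounded diameter in a fixed metric. Both follow from a framework for \emph{well-behaved} classes, for which a version of the edge deletion problem with terminals has a covering LP and a rounding algorithm.

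This leaves the basic question open: \emph{for which classes $\cF$ can the problem be approximated, and how well?} We answer it for all hereditary classes. Up to polylogarithmic factors, the hierarchical problem is exactly as hard as the flat problem of deleting a cheapest set of edges so that all components belong to $\cF$.

\subsection{Motivations and applications}

Edge deletion has a large algorithmic literature, and much of it does not use covering LPs. The algorithms for bipartite graphs use semidefinite programming, those for bounded degree use matchings, and those for bounded treewidth or planarity use structural graph theory. A black-box reduction makes all of them available for hierarchical clustering, together with any future improvement.

It is also restrictive to call a cluster either acceptable or unacceptable. The bottom categories of a taxonomy may contain a few misplaced items, and one would like to weigh these errors against the cost of further splitting. We therefore let every leaf pay a \emph{loss}, and we minimize $\cost(T)+\loss(T)$. A class together with a loss is called a \emph{halting rule}. The problem of~\cite{SD26} is the case of zero loss.

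\subsection{Our results and techniques}

Let $\beta$ be the approximation ratio of \textsc{Sparsest Cut}, so that $\beta=\bigo(\sqrt{\log n})$ in general and $\beta=\bigo(1)$ on inputs excluding a fixed minor. We prove the following.
\begin{enumerate}
\item \textbf{Flat and hierarchical clustering are equivalent.} For every hereditary halting rule, a flat $\alpha$-approximation gives a hierarchical $\bigo(\alpha\beta)$-approximation (Theorem~\ref{thm:blackbox}). A hierarchical $\gamma$-approximation gives a flat $\bigo(\gamma\log n)$-approximation (Theorem~\ref{thm:converse}).
\item \textbf{For relaxations the ratios add, and the loss is preserved.} If the flat algorithm rounds a relaxation as in Lemma~\ref{lem:relaxation}, we find a tree $T$ with
\[
\loss(T)+\frac{\cost(T)}{\bigo(\alpha+\beta)}\ \le\ \min_{T^*}\bigl(\loss(T^*)+\cost(T^*)\bigr)
\]
(Theorem~\ref{thm:priced}). For example, this holds with $\alpha=2$ when each leaf chooses one label and pays according to an arbitrary table.
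\item \textbf{Hardness.} \textsc{HC-$\cF$} is at least as hard to approximate as \textsc{HC}, up to a constant, for every nontrivial hereditary class (Theorem~\ref{thm:universal}). If the diameter of a leaf is measured inside the leaf, heredity fails and no ratio $n^{1-\epsilon}$ is possible unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:diameter}).
\end{enumerate}
Section~\ref{sec:applications} derives ratio $\bigo(\sqrt{\log n})$ for many rules. The two rules studied in~\cite{SD26} are special cases.

The main difficulty is that an approximate flat solution can be a very poor guide. Suppose that a light but dense part of $G$ hangs by one edge on a heavy part which already belongs to $\cF$. A good hierarchy cuts that edge and then treats the dense part at a low price. A flat $2$-approximation may waste as much in the heavy part as it needs in the dense one, and nothing in its output shows where the waste is.

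We use the flat algorithm as a source of \emph{inequalities}. As in~\cite{CC17,SD26}, our LP has levels, and it describes fractionally at which level each vertex halts. The class $\cF$ does not appear in it. We propose a set $B$ of vertices that should halt at a given level and run the flat algorithm on $B$. Either its answer is cheap, or every good tree must cut many edges inside $B$ or push a $1/\alpha$ fraction of that answer to lower levels. The latter statement is a linear inequality. We use the \textsc{Sparsest Cut} algorithm in the same way, in place of spreading constraints.

To preserve the loss, every vertex must halt at each level with exactly the probability prescribed by the LP. Hence we must sometimes keep splitting vertices that the LP keeps active with only a tiny probability, and for these the LP pays very little. We group the vertices by the order of magnitude of this probability. A group is then expensive to split in the same proportion as it is unlikely to be active, and the two factors cancel (Lemma~\ref{lem:sweep}).

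\subsection{Related Work}

\paragraph{\textsc{Hierarchical Clustering}}
Recursive sparsest cuts give ratio $\bigo(\beta)$ for \textsc{HC}~\cite{CC17,CKMM19}, and no constant ratio is possible under the Small Set Expansion Hypothesis~\cite{CC17}. Relaxations indexed by cluster size appear in~\cite{RP17,CC17}. Variables for halting were added in~\cite{SD26}, which is the closest work to ours and, to our knowledge, the only one on \textsc{HC-$\cF$}. A variant of \textsc{HC} with demands is studied in~\cite{SD26b}.

\paragraph{Flat Clustering}
Our flat problem includes \textsc{Uniform Metric Labeling}, which has a $2$-approximation~\cite{KT02}, and \textsc{Correlation Clustering}, which has an $\bigo(\log n)$-approximation~\cite{DEFI06}. Rounding ordered labels by one common threshold is a known device in metric labeling~\cite{CKNZ04}. Running a rounding procedure inside the ellipsoid method is the round-or-cut method of Carr, Fleischer, Leung and Phillips~\cite{CFLP00}. Deleting edges to obtain components of small diameter has been studied mainly in parameterized complexity~\cite{FHNN20,Gai25}.

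\paragraph{Elimination Distance and $\mathcal H$-Treewidth}
These parameters describe recursive decompositions by vertex deletions that halt in a hereditary class. They have been related to flat vertex deletion in the fixed-parameter setting~\cite{JKW21,AKL22,JKW23}. These papers use the argument of exchanging part of a deletion set across a small separator. Lemmas~\ref{lem:relaxation} and~\ref{lem:exchange} rest on the edge version of that argument.

\section{Preliminaries}

Costs and weights are positive integers, $n=|V|$, and, as in~\cite{SD26}, $w(V)$ is polynomial in $n$. For $U\subseteq V$, let $E[U]$ be the set of edges inside $U$ and let $\delta(U)$ be the set of edges leaving $U$. For $S\subseteq U$ put $\delta_U(S)=\delta(S)\cap E[U]$. Functions on vertices or edges are extended to sets by summation. If $G$ is disconnected, the root splits it into components for free.

We often describe a tree by deleting batches of edges in some order. Every current component that meets a batch becomes an internal node. An edge $e$ then contributes $c(e)$ times the weight of its component at the time of its deletion.

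\subsection{Problem definitions}

A \emph{halting rule} consists of a set $\Lambda$ of labels, a loss $\ell\colon V\times\Lambda\to\mathbb Z_{\ge0}$, and a family $\cF$ of pairs $(H,\sigma)$, where $H$ is a connected subgraph of $G$ and $\sigma\colon V(H)\to\Lambda$. We write $\ell(\sigma)=\sum_v\ell(v,\sigma(v))$. There may be exponentially many labels, but they have polynomial length and $\ell$ is computable in polynomial time. Every single vertex belongs to $\cF$ with some label.

The rule is \emph{hereditary} if $(H,\sigma)\in\cF$ implies that every connected induced subgraph of $H$, with the same labels, belongs to $\cF$. A hereditary graph class is a rule with one label and zero loss. This includes the subgraph-closed classes of~\cite{SD26}. All rules are hereditary except in Section~\ref{sec:diameter}.

\begin{itemize}
\item \textsc{HC-$\cF$}: find an \emph{$\cF$-clustering tree}, that is, a clustering tree $T$ and a labeling $\sigma$ of $V$ under which all leaves belong to $\cF$. We put $\loss(T)=\ell(\sigma)$ and minimize $\cost(T)+\loss(T)$. The optimum is an integer, denoted by $\OPT$.
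\item \textsc{Flat-$\cF$}: given $U\subseteq V$ and a rational $t>0$, find a \emph{solution for $U$}, that is, a set $D\subseteq E[U]$ and a labeling $\sigma$ of $U$ under which all components of $G[U]\setminus D$ belong to $\cF$. We minimize $t\cdot c(D)+\ell(\sigma)$, and denote the optimum by $f_t(U)$. Without losses this is ordinary edge deletion.
\item \textsc{Sparsest Cut}: given $U$ with $|U|\ge2$, find a nonempty $S\subseteq U$ with $w(S)\le w(U)/2$ that minimizes $c(\delta_U(S))/w(S)$.
\end{itemize}

We fix a $\beta$-approximation algorithm for \textsc{Sparsest Cut} and denote its output by $S(U)$. One can take $\beta=\bigo(\sqrt{\log n})$~\cite{ARV09}, and $\beta=\bigo(1)$ if $G$ excludes a fixed minor~\cite{KPR93}. Weights are simulated by attaching $w(v)-1$ pendant vertices to $v$ by very expensive edges. We round approximation ratios up to integers and treat subroutines as deterministic. A randomized subroutine is repeated until its failure probability is exponentially small, and its answers are stored. Our guarantees then hold with high probability.

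\section{Hereditary rules and prices}

The following observation is all that our algorithms use about the rule.

\begin{observation}\label{obs:glue}
If $(D,\sigma)$ is a solution for $U$ and $A\subseteq U$, then $(D\cap E[A],\sigma|_A)$ is a solution for $A$. Solutions for disjoint sets $A$ and $A'$, together with all edges between $A$ and $A'$, form a solution for $A\cup A'$.
\end{observation}

For our sharper theorem we need to distribute the flat optimum among the vertices. A rule is \emph{$\alpha$-priced} if for every rational $t>0$ one can compute in polynomial time \emph{prices} $\nu\colon V\to\mathbb Q_{\ge0}$ such that for every $U\subseteq V$:
\begin{enumerate}
\item[(P1)] $\nu(U)\le f_t(U)+t\cdot c(\delta(U))$;
\item[(P2)] one can compute in polynomial time a solution $(D,\sigma)$ for $U$ with $\ell(\sigma)+\frac t\alpha c(D)\le\nu(U)$.
\end{enumerate}
Prices come from relaxations. Below, $x_e$ is the extent to which $e$ is deleted and $\lambda_v$ is the fractional loss of $v$. We write $\operatorname{val}(U)=\lambda(U)+t\sum_{e\in E[U]}c(e)x_e$.

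\begin{lemma}\label{lem:relaxation}
Let $\cR$ be a set of vectors $(x,\lambda)\in\mathbb R_{\ge0}^E\times\mathbb R_{\ge0}^V$ with the following properties.
\begin{enumerate}
\item[\textup{(R1)}] \textup{Exchange.} Take a member of $\cR$ and a solution $(D,\sigma)$ for some $U$. Set $x_e=1$ on $D\cup\delta(U)$, set $x_e=0$ on $E[U]\setminus D$, and set $\lambda_v=\ell(v,\sigma(v))$ on $U$. Then some member of $\cR$ is coordinatewise at most the resulting vector.
\item[\textup{(R2)}] \textup{Optimization.} For every $t$, a member minimizing $\operatorname{val}(V)$ can be found in polynomial time.
\item[\textup{(R3)}] \textup{Rounding.} From this member and any $U$ one can compute in polynomial time a solution for $U$ with $\ell(\sigma)+\frac t\alpha c(D)\le\operatorname{val}(U)$.
\end{enumerate}
Then the rule is $\alpha$-priced. Properties \textup{(R1)} and \textup{(R2)} alone give $\nu$ satisfying \textup{(P1)} and $\nu(U)\ge\operatorname{val}(U)$.
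\end{lemma}
\begin{proof}
Let $(x,\lambda)$ be the minimizer and put $\nu(v)=\lambda_v+\frac t2\sum_{e\ni v}c(e)x_e$. Then
\[
\operatorname{val}(U)\ \le\ \nu(U)\ \le\ \operatorname{val}(U)+t\sum_{e\in\delta(U)}c(e)x_e\ \le\ f_t(U)+t\cdot c(\delta(U)).
\]
The last inequality holds because otherwise (R1), applied to an optimal solution for $U$, would improve the minimizer. This proves (P1), and (P2) follows from (R3).
\end{proof}

\section{General algorithmic framework for approximating \textsc{HC-$\cF$}}

\subsection{Level decomposition}

Let $J=\lfloor\log_2w(V)\rfloor$, and let $T$ be an $\cF$-clustering tree with labeling $\sigma$. For $0\le j\le J$, let $E_j$ be the set of edges that $T$ deletes from clusters of weight at least $2^j$. For $0\le j\le J+1$, let $A_j$ be the set of vertices whose leaf has weight less than $2^j$. Thus $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_{J+1}=V$.

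\begin{lemma}\label{lem:levels}
We have $\sum_{j=0}^J2^jc(E_j)\le2\cost(T)$. Moreover, for $0\le j\le J$:
\begin{enumerate}
\item[\textup{(a)}] the components of $G\setminus E_j$ of weight at least $2^j$ are leaves of $T$, and $A_j$ is the union of the other components; in particular $\delta(A_j)\subseteq E_j$;
\item[\textup{(b)}] $(E_j\cap E[U],\sigma|_U)$ is a solution for every $U\subseteq V\setminus A_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
An edge deleted from a cluster of weight $r$ is counted with coefficient $\sum_{2^j\le r}2^j\le2r$. The nodes of weight at least $2^j$ form a subtree containing the root. After their deletions, each component is a leaf of $T$ or a cluster of weight less than $2^j$. This gives (a), and (b) follows by Observation~\ref{obs:glue}.
\end{proof}

\subsection{The LP and its expansion constraints}

The \emph{point of $T$} is given by $y_e^j=\mathbf 1[e\in E_j]$ and $z_v^j=\mathbf 1[v\in A_j]$. It satisfies the following \emph{basic constraints}, for all $0\le j\le J$, $v\in V$ and $uv\in E$:
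\begin{align}
&0\le z_v^j\le z_v^{j+1},\qquad z_v^{J+1}=1,\label{eq:basic1}\\
&z_v^j=0\quad\text{if }w(v)\ge2^j,\label{eq:basic2}\\
&|z_u^j-z_v^j|\le y_{uv}^j\le1.\label{eq:basic3}
\end{align}
For any point $(y,z)$ we put
\[
Y_j(U)=\sum_{e\in E[U]}c(e)\,y_e^j,\qquad Y=\sum_{j=0}^J2^j\,Y_j(V).
\]
By Lemma~\ref{lem:levels}, the point of $T$ has $Y\le2\cost(T)$. For every $j$ and every $U$ with $|U|\ge2$ and $w(U)>2^{j+1}$, we add the \emph{expansion constraint}
\begin{equation}\label{eq:expansion}
2\beta\cdot Y_j(U)\ \ge\ \frac{c(\delta_U(S(U)))}{w(S(U))}\cdot\sum_{v\in U}w(v)\,z_v^j .
\end{equation}
It is linear, because the fraction does not depend on the variables.

\begin{lemma}\label{lem:expansion}
The point of every $\cF$-clustering tree satisfies~\eqref{eq:expansion}.
\end{lemma}
\begin{proof}
Let $\varphi$ be the optimum of \textsc{Sparsest Cut} on $U$. Every component $C\subseteq A_j$ of $G\setminus E_j$ has weight less than $w(U)/2$. Hence $c(\delta_U(C\cap U))\ge\varphi\cdot w(C\cap U)$. These cuts lie in $E_j\cap E[U]$ and use each edge at most twice, so $2Y_j(U)\ge\varphi\cdot w(U\cap A_j)$. The fraction in~\eqref{eq:expansion} is at most $\beta\varphi$.
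\end{proof}

\subsection{Rounding the levels}

Fix a rational point satisfying the basic constraints, an integer $\kappa\ge1$ and a threshold $\theta\in(0,1/\kappa)$. Since $z_v^0=0$ and $z_v^{J+1}=1$, the sets
\[
B_j=\{v\in V\colon z_v^j\le\theta<z_v^{j+1}\},\qquad0\le j\le J,
\]
partition $V$. Algorithm~\ref{alg:sweep} cuts $G$ from the top down and retires $B_j$ in stage $j$.

\begin{algorithm}[ht]
\caption{\textsc{Sweep}$(z,\theta)$}\label{alg:sweep}
\DontPrintSemicolon
$\cP_J\gets\{V\}$\;
\For{$j=J,J-1,\dots,0$}{
 $\cP_{j-1}\gets\emptyset$\;
 \ForEach{$P\in\cP_j$}{
  Split $P$ into $R=\{v\in P\colon z_v^j\le\theta\}$ and $Q_i=\{v\in P\colon2^i\theta<z_v^j\le2^{i+1}\theta\}$, $i\ge0$\;
  Delete all edges between these sets, and retire $R$\;\label{line:groups}
  \ForEach{nonempty $Q_i$}{
   $U\gets Q_i$\;
   \While{$w(U)>2^{j+1}$}{
    Delete $\delta_U(S(U))$, add $S(U)$ to $\cP_{j-1}$, and set $U\gets U\setminus S(U)$\;\label{line:sparse}
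   }
   Add $U$ to $\cP_{j-1}$\;
  }
 }
}
\end{algorithm}

By~\eqref{eq:basic2}, every vertex of $Q_i$ has weight less than $2^j$, so $|U|\ge2$ in line~\ref{line:sparse}. We say that this line \emph{uses} the expansion constraint for $(j,U)$. By induction, $\cP_j$ partitions $\{v\colon z_v^{j+1}>\theta\}$ into sets of weight at most $2^{j+2}$. When stage $j$ starts, all edges leaving these sets have been deleted and no edge inside them has. So if $F_j$ is the set of edges deleted in stage $j$, the cost incurred by \textsc{Sweep} is at most
\[
X(\theta)=\sum_{j=0}^J2^{j+2}c(F_j).
\]

\begin{observation}\label{obs:finish}
Given a solution $(D_j,\sigma_j)$ for each $B_j$, we obtain an $\cF$-clustering tree $T$ with
\[
\cost(T)\le X(\theta)+\sum_j2^{j+2}c(D_j),\qquad\loss(T)=\sum_j\ell(\sigma_j).
\]
Indeed, every set $R$ retired in stage $j$ is a subset of $B_j$ of weight at most $2^{j+2}$. We finish it with the restriction of $(D_j,\sigma_j)$ to $R$.
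\end{observation}

There are only polynomially many different runs of \textsc{Sweep}, and we can list them. To see this, let $\zeta$ be the minimum of $1/\kappa$ and all positive values $z_v^j$. For $\theta<\zeta/2$, the thresholds $\theta$ and $2\theta$ give the same sets, with shifted indices. On $[\zeta/2,1/\kappa)$ the run changes only at the values $2^{-i}z_v^j$. Their number in this interval is polynomial in the encoding length of $z$.

\begin{lemma}\label{lem:sweep}
Suppose that $(y,z)$ satisfies the basic constraints and all expansion constraints used in these runs. If $\theta$ is uniform in $(0,1/\kappa)$, then $\mathbb E\,X(\theta)\le40\kappa\beta\cdot Y$.
\end{lemma}
\begin{proof}
Fix a stage $j$. Line~\ref{line:groups} deletes an edge $uv$ only if $2^i\theta$ lies between $z_u^j$ and $z_v^j$ for some $i\ge0$. By~\eqref{eq:basic3}, this has probability at most
\[
\sum_{i\ge0}\kappa\,2^{-i}\,|z_u^j-z_v^j|\le2\kappa\,y_{uv}^j .
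\]

Next consider line~\ref{line:sparse} for a set $Q=Q_i$. For an edge $e=uv$ put $z_e=\min(z_u^j,z_v^j)$, and let $a=2^i\theta$. Every $v\in Q$ has $z_v^j>a$, and every $e\in E[Q]$ has $\theta<z_e\le2a$. For the current set $U\subseteq Q$ and $S=S(U)$, constraint~\eqref{eq:expansion} gives
\[
c(\delta_U(S))\ \le\ 2\beta\,\frac{w(S)}{a\cdot w(U)}\,Y_j(U)\ \le\ 4\beta\,\frac{w(S)}{2^{j+1}}\sum_{e\in E[Q]}\frac{c(e)\,y_e^j}{z_e}.
\]
The sets $S$ removed from $Q$ are disjoint, and $w(Q)\le2^{j+2}$. The sets $Q$ of stage $j$ are also disjoint. Therefore all edges deleted by line~\ref{line:sparse} in this stage cost at most
\[
8\beta\sum_{e\colon z_e>\theta}\frac{c(e)\,y_e^j}{z_e}.
\]
Since $\Pr[\theta<z_e]\le\kappa z_e$, the expectation of this quantity is at most $8\kappa\beta\,Y_j(V)$. Hence $\mathbb E\,c(F_j)\le10\kappa\beta\,Y_j(V)$. Multiplying by $2^{j+2}$ and summing over $j$ completes the proof.
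\end{proof}

\subsection{Round-or-cut}

We do not know how to separate all our constraints, but we only need those that the rounding uses. The following standard argument~\cite{CFLP00} makes this precise.

\begin{lemma}\label{lem:ellipsoid}
For integers $Z\ge0$, let $P_Z$ be polytopes defined by inequalities of polynomial encoding length, with $P_Z\ne\emptyset$ whenever $Z\ge\OPT$. Suppose that a polynomial-time routine, given $Z$ and a rational point, returns either a violated defining inequality of $P_Z$ or a tree. Then, given any $\cF$-clustering tree, we can find in polynomial time a tree returned by the routine for some $Z\le\OPT$.
\end{lemma}
\begin{proof}
For a fixed $Z$, run the ellipsoid method~\cite{GLS88} with the routine as its separation oracle. After polynomially many steps, either the routine returns a tree, or we learn that $P_Z$ is empty and hence $Z<\OPT$. The given tree bounds $\OPT$ from above. Binary search finds a successful $Z$ such that $Z=0$ or the run for $Z-1$ failed. As $\OPT$ is an integer, $Z\le\OPT$.
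\end{proof}

\section{The Algorithm}

\subsection{An arbitrary flat algorithm}

Suppose that we have an $\alpha$-approximation for \textsc{Flat-$\cF$}. We add a variable $\lambda_v\ge0$ for each vertex. In the point of a tree, $\lambda_v$ is the loss paid by $v$.

For a level $j$ and a set $B\subseteq V$, let $(D,\sigma)$ be the output of the flat algorithm on $B$ with $t=2^j$. Distribute its value among the vertices of $B$ by putting
\[
s(v)=\ell(v,\sigma(v))+2^{j-1}\sum_{e\in D,\ e\ni v}c(e).
\]
Then $s(B)=\ell(\sigma)+2^jc(D)$. The \emph{exchange constraint} for $(j,B)$ is
\begin{equation}\label{eq:exchange}
\lambda(B)+2^j\,Y_j(B)+\sum_{v\in B}s(v)\,z_v^j\ \ge\ \frac{s(B)}{\alpha}.
\end{equation}

\begin{lemma}\label{lem:exchange}
The point of every $\cF$-clustering tree satisfies~\eqref{eq:exchange}.
\end{lemma}
\begin{proof}
Let $A=B\cap A_j$. We build a solution for $B$ using Observation~\ref{obs:glue}. On $B\setminus A$, take the solution from Lemma~\ref{lem:levels}(b). Add the edges between $A$ and $B\setminus A$, which also belong to $E_j$. So far the value is at most $\lambda(B)+2^jY_j(B)$. On $A$, take the restriction of $(D,\sigma)$, whose value is at most $s(A)=\sum_{v\in B}s(v)z_v^j$. Thus the left-hand side of~\eqref{eq:exchange} is at least $f_{2^j}(B)\ge s(B)/\alpha$.
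\end{proof}

Let $P_Z$ be defined by the basic, expansion and exchange constraints, by $\lambda\ge0$, and by the budget constraint $Y+\lambda(V)\le2Z$. Algorithm~\ref{alg:main} is the routine required by Lemma~\ref{lem:ellipsoid}.

\begin{algorithm}[ht]
\caption{Round-or-cut routine for \textsc{HC-$\cF$}}\label{alg:main}
\DontPrintSemicolon
\KwIn{An integer $Z$ and a point $(y,z,\lambda)$}
\KwOut{A violated constraint of $P_Z$, or an $\cF$-clustering tree}
If a basic, nonnegativity or budget constraint is violated, return it\;
\ForEach{run of \textsc{Sweep} with $\kappa=2\alpha$}{
 If the run uses a violated expansion constraint, return it\;
 \For{$j=0,\dots,J$}{
  Compute $(D_j,\sigma_j)$ by the flat algorithm on $B_j$ with $t=2^j$\;
  If the exchange constraint for $(j,B_j)$ is violated, return it\;
 }
 Build a tree by Observation~\ref{obs:finish}\;
}
\Return{the tree of smallest $\cost+\loss$}\;
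\end{algorithm}

\begin{theorem}\label{thm:blackbox}
Let $\cF$ be a hereditary halting rule. Given an $\alpha$-approximation for \textsc{Flat-$\cF$}, one can approximate \textsc{HC-$\cF$} within $176\,\alpha\beta=\bigo(\alpha\sqrt{\log n})$, in polynomial time and with polynomially many calls to the flat algorithm on induced subgraphs of $G$.
\end{theorem}
\begin{proof}
If $Z\ge\OPT$, the point of an optimal tree lies in $P_Z$ by Lemmas~\ref{lem:levels}, \ref{lem:expansion} and~\ref{lem:exchange}. By Lemma~\ref{lem:ellipsoid}, it remains to show that a tree returned by Algorithm~\ref{alg:main} has value at most $176\,\alpha\beta Z$.

Consider any run. Every $v\in B_j$ has $z_v^j\le\theta<1/(2\alpha)$. So the sum in the exchange constraint for $(j,B_j)$ is at most half of its right-hand side, and
\[
\ell(\sigma_j)+2^jc(D_j)\ \le\ 2\alpha\bigl(\lambda(B_j)+2^jY_j(B_j)\bigr).
\]
The sets $B_j$ partition $V$. By Observation~\ref{obs:finish}, the tree of this run therefore has value at most $X(\theta)+8\alpha(\lambda(V)+Y)$. By Lemma~\ref{lem:sweep}, some run has $X(\theta)\le80\,\alpha\beta Y$. Its tree has value at most $88\,\alpha\beta(\lambda(V)+Y)\le176\,\alpha\beta Z$.
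\end{proof}

\subsection{Priced rules}

The product $\alpha\beta$ arose because $\theta$ was confined to a short interval. With prices we can use the whole interval $(0,1)$.

\begin{theorem}\label{thm:priced}
For an $\alpha$-priced hereditary halting rule, one can compute in polynomial time an $\cF$-clustering tree $T$ with
\[
\loss(T)+\frac{\cost(T)}{\rho}\le\OPT,\qquad\text{where }\rho=16\alpha+160\beta.
\]
In particular, $T$ is an $\bigo(\alpha+\sqrt{\log n})$-approximation.
\end{theorem}
\begin{proof}
Let $\nu_j$ be the prices for $t_j=2^j/4$, and put
\[
N=\sum_{j=0}^J\sum_{v\in V}\nu_j(v)\,\bigl(z_v^{j+1}-z_v^j\bigr).
\]
Define $P_Z$ by the basic and expansion constraints and by the budget constraint $N+Y/4\le Z$.

Consider the point of an optimal tree $T^*$ with labeling $\sigma^*$, and let $L_j=A_{j+1}\setminus A_j$. This set is a union of leaves of weight at least $2^j$, so $\delta(L_j)\subseteq E_j$. By (P1) and Lemma~\ref{lem:levels}(b),
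\[
\nu_j(L_j)\le f_{t_j}(L_j)+t_j\,c(\delta(L_j))\le\ell(\sigma^*|_{L_j})+t_j\,c(E_j).
\]
Summing gives $N\le\loss(T^*)+Y/4$. Hence $N+Y/4\le\OPT$, and $P_Z\ne\emptyset$ for $Z\ge\OPT$.

The routine checks the basic and budget constraints. It then lists the runs of \textsc{Sweep} with $\kappa=1$ and checks the expansion constraints they use. If none is violated, it finishes each run with the solutions $(D_j,\sigma_j)$ that (P2) gives for $B_j$ and $t_j$. Since $2^{j+2}=16t_j$, Observation~\ref{obs:finish} shows that the resulting tree satisfies
\[
\loss(T)+\frac{\cost(T)}\rho\ \le\ \frac{X(\theta)}{160\beta}+\sum_j\Bigl(\ell(\sigma_j)+\frac{t_j}\alpha c(D_j)\Bigr)\ \le\ \frac{X(\theta)}{160\beta}+\sum_j\nu_j(B_j).
\]
For uniform $\theta\in(0,1)$ we have $\Pr[v\in B_j]=z_v^{j+1}-z_v^j$. By Lemma~\ref{lem:sweep}, the right-hand side has expectation at most $Y/4+N\le Z$. The routine returns the tree with the smallest left-hand side, and Lemma~\ref{lem:ellipsoid} completes the proof.
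\end{proof}

The theorem also controls the two objectives separately. Suppose that we are given $C,L>0$ such that some tree has cost at most $C$ and loss at most $L$. Multiply the edge costs by $\epsilon L/C$ and clear denominators. The algorithm then returns a tree of loss at most $(1+\epsilon)L$ and cost at most $(1+1/\epsilon)\rho C$.

\section{Applying the framework}\label{sec:applications}

We begin with classes for which the flat algorithm is used as a black box.

\begin{corollary}\label{cor:classes}
\textsc{HC-$\cF$} has an $\bigo(\sqrt{\log n})$-approximation, and an $\bigo(1)$-approximation on inputs excluding a fixed minor, when the leaves are required to be:
\begin{enumerate}
\item trees, graphs of arboricity at most $k$, or graphs of maximum degree at most $k$;
\item graphs with no subgraph from a fixed finite family of connected graphs, each having an edge;
\item graphs of treewidth at most $k$, for a fixed $k\ge1$;
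\item trees that are induced subgraphs of $G$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:blackbox}, it suffices to show that $\alpha=\bigo(1)$. In case 1 the flat problem is solved exactly by a maximum spanning forest, by matroid union and by $b$-matching, respectively. Case 2 is a hitting set problem with sets of bounded size.

For case 3, W\l{}odarczyk~\cite{Wlo25} gives a randomized constant-factor approximation for deleting vertices of minimum total weight so that the treewidth becomes at most $k$. Subdivide every edge $e$ by a vertex of weight $c(e)$, and give the original vertices a prohibitive weight. Subdivision preserves treewidth, so this solves the edge version.

In case 4, take a maximum spanning forest $M$ and delete all other edges, which we call chords. This costs at most the flat optimum. Then delete edges of $M$ so as to separate the two ends of every chord, using the $2$-approximation for multicut in trees~\cite{GVY97}. Every feasible solution contains such a multicut, since otherwise the vertices of a cycle would lie in one component. Hence $\alpha=3$.
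\end{proof}

Theorem~\ref{thm:blackbox} also applies to planar leaves when the input has unit costs and bounded degree. In that case edge and vertex deletion differ by a constant factor. So the polylogarithmic approximation for vertex planarization in quasi-polynomial time~\cite{KS17} carries over to the hierarchical problem.

In a \emph{labeling rule}, the set $\Lambda$ is listed explicitly, every vertex has a nonempty set of allowed labels, and all vertices of a leaf receive the same label. If the labels are candidate centers, this expresses the sum of distances or squared distances to a center, as well as a bound on the radius. If the labels are classes, it expresses arbitrary misclassification costs.

\begin{corollary}\label{cor:labeling}
For every labeling rule, one can compute in polynomial time a tree $T$ with $\loss(T)+\cost(T)/\bigo(\sqrt{\log n})\le\OPT$.
\end{corollary}
\begin{proof}
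Give each vertex a distribution $p_v$ on its allowed labels. Put $x_{uv}=\frac12\|p_u-p_v\|_1$ and $\lambda_v=\sum_ap_v(a)\ell(v,a)$. Optimizing over these vectors is an LP, and (R1) follows by replacing the distributions on $U$ with point masses. The rounding of Kleinberg and Tardos~\cite{KT02} gives $v$ a label distributed as $p_v$ and separates $u$ from $v$ with probability at most $2x_{uv}$. Its derandomized form gives (R3) with $\alpha=2$. Apply Lemma~\ref{lem:relaxation} and Theorem~\ref{thm:priced}.
\end{proof}

The next two applications use semidefinite programs. We solve them within additive error $1/(2J+2)$, so (P1) holds up to this error. Replacing $Z$ by $Z+\frac12$ in the budget constraint gives the guarantee with $\OPT+\frac12$ in place of $\OPT$. This loses only a constant factor, because if $\OPT=0$ then no edge is deleted and the instance is solved directly.

\begin{corollary}
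\textsc{HC-$\cF$} has an $\bigo(\sqrt{\log n})$-approximation for the class of bipartite graphs.
\end{corollary}
\begin{proof}
The relaxation of \textsc{Min UnCut} in~\cite{ACMM05} has unit vectors $p_v$ and $x_{uv}=\frac14\|p_u+p_v\|^2$. It requires $1+\langle a,b\rangle+\langle b,b'\rangle+\langle a,b'\rangle\ge0$ for all $a,b,b'\in\{\pm p_v\colon v\in V\}$. It is shown there that a feasible solution can be rounded with a loss of $\bigo(\sqrt{\log n})$. This applies on every induced subgraph and gives (R3).

For (R1), take a new unit vector $q$ orthogonal to all the others, and assign $\pm q$ to the two sides of $G[U]\setminus D$. A triple that mixes old and new vectors has two vanishing inner products, so it satisfies the constraint. Apply Lemma~\ref{lem:relaxation} and Theorem~\ref{thm:priced}.
\end{proof}

In our last application the hierarchical ratio is better than the flat ratio of~\cite{DEFI06}. Let $b\colon V\times V\to\mathbb Z_{\ge0}$ be a symmetric \emph{dissimilarity} with $b(v,v)=0$, and let a leaf $H$ pay $\sum_{u,v\in V(H)}b(u,v)$. This is a hereditary rule: all vertices of $H$ are labeled by one set $S\supseteq V(H)$, and $\ell(v,S)=\sum_{u\in S}b(u,v)$. Its flat problem is \textsc{Correlation Clustering}. Prohibitive values of $b$ on distant pairs give the bounded-diameter problem of~\cite{SD26}.

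\begin{corollary}
For every dissimilarity loss, \textsc{HC-$\cF$} has an $\bigo(\sqrt{\log n})$-approximation.
\end{corollary}
\begin{proof}
Use unit vectors with nonnegative inner products such that $x_{uv}=1-\langle p_u,p_v\rangle$ satisfies the triangle inequality on $V$. Put $\lambda_v=\sum_ub(u,v)(1-x_{uv})$. For (R1), give every component of $G[U]\setminus D$ its own new orthogonal unit vector. Lemma~\ref{lem:relaxation} then gives prices satisfying (P1).

We follow the proof of Theorem~\ref{thm:priced}, but finish a set $R$ retired in stage $j$ recursively, using the vectors computed for $t_j$. For a current set $U\subseteq R$, let $\xi(U)=\sum_{e\in E[U]}c(e)x_e$. There are two cases.
\begin{enumerate}
\item Some ball of radius $1/8$ centered in $U$ contains at least half of $w(U)$. By averaging, a concentric ball of radius in $[1/8,1/4]$ can be cut out of $U$ at cost at most $8\xi(U)$. Its components become leaves. All distances inside it are at most $1/2$, so each of its vertices $v$ pays at most $2\lambda_v$. We recurse on the rest.
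\item Otherwise the $w$-average distance in $U$ is at least $1/16$. The structure theorem of~\cite{ARV09}, applied with $w(v)$ copies of $p_v$, finds two sets of weight $\Omega(w(U))$ at distance $\Omega(1/\sqrt{\log n})$. Thresholding the distance from one of them separates them at cost $\bigo(\sqrt{\log n})\,\xi(U)$. We recurse on both sides.
\end{enumerate}
Weights decrease geometrically with the depth of the recursion, and sets at the same depth are disjoint. Since $w(R)\le16t_j$, the cost and loss incurred inside $R$ total at most
\[
\bigo(\sqrt{\log n})\,t_j\,\xi(R)+2\lambda(R)=\bigo(\sqrt{\log n})\,\nu_j(R).
\]
The expected value of the whole tree is thus at most $40\beta Y+\bigo(\sqrt{\log n})N$, which is $\bigo(\sqrt{\log n})$ times the budget.
\end{proof}

\section{Inapproximability Results}

\subsection{Reduction from flat clustering}

Here an algorithm for \textsc{HC-$\cF$} is understood to accept induced subinstances and rescaled costs and losses. This is automatic for graph classes.

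\begin{theorem}\label{thm:converse}
For every hereditary halting rule, a $\gamma$-approximation for \textsc{HC-$\cF$} with unit vertex weights gives a $2\gamma(1+\log_2n)$-approximation for \textsc{Flat-$\cF$}.
\end{theorem}
\begin{proof}
Let $|U|=k$. Run the hierarchical algorithm on $G[U]$ with unit weights, costs $t\cdot c$ and losses $k\cdot\ell$. Deleting an optimal flat solution at the root gives a tree of value at most $kf_t(U)$. So the returned tree has value at most $\gamma kf_t(U)$.

Let $E'$ be the set of edges it deletes from clusters with more than $k/2$ vertices. At most one component of $G[U]\setminus E'$ has more than $k/2$ vertices, and such a component is a leaf. If $L$ is its loss, or $0$ if it does not exist, then $t\cdot c(E')+L\le2\gamma f_t(U)$. We keep this leaf, recurse on the vertex sets $U_1,U_2,\dots$ of the other components, and combine the solutions by Observation~\ref{obs:glue}. The same observation gives $\sum_if_t(U_i)\le f_t(U)$. Hence each of the at most $1+\log_2n$ levels of the recursion contributes at most $2\gamma f_t(U)$.
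\end{proof}

Together with Theorem~\ref{thm:blackbox}, this gives our characterization.

\begin{corollary}
For a hereditary halting rule, \textsc{HC-$\cF$} has a polynomial-time polylogarithmic approximation if and only if \textsc{Flat-$\cF$} has one.
\end{corollary}

\subsection{Reduction from \textsc{HC}}

As in the two hardness proofs of~\cite{SD26}, we attach a gadget to every vertex. Choosing its edge costs according to the degree makes one argument work for all classes.

\begin{theorem}\label{thm:universal}
Let $\cF$ be a hereditary graph class that does not contain some connected graph $Q$. A $\gamma$-approximation for \textsc{HC-$\cF$} gives an $\bigo_Q(\gamma)$-approximation for \textsc{HC}. In particular, \textsc{HC-$\cF$} is hard to approximate within any constant under the Small Set Expansion Hypothesis.
\end{theorem}
\begin{proof}
Let $Q$ have $q$ vertices and $m$ edges. Let $G$ be a connected instance of \textsc{HC} with at least two vertices and optimum $h$. Form $G'$ by identifying each vertex $v$ with one vertex of its own copy $Q_v$ of $Q$. All vertices of $Q_v$ have weight $w(v)$, and all its edges have cost $d(v)=c(\delta(\{v\}))$.

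Following an optimal tree of $G$ and then deleting all gadget edges costs $qh+qm\sum_vd(v)w(v)$. This is at most $q(m+1)h$, because
\[
\sum_vd(v)w(v)=\sum_{uv\in E}c(uv)\bigl(w(u)+w(v)\bigr)\le h.
\]

Conversely, take an $\cF$-clustering tree of $G'$ and repeat its deletions on $G$, from the top down. In addition, when a node $u$ is the first to delete an edge of $Q_v$, delete all remaining edges of $G$ at $v$. These cost at most $d(v)$. At that moment $Q_v$ is intact, so $v$ lies in the cluster of $u$. Components in $G$ are always contained in components in $G'$, so the total cost does not increase. By heredity every gadget loses an edge, and hence all vertices of $G$ end up isolated. The last claim follows from the hardness of \textsc{HC}~\cite{CC17}.
\end{proof}

\subsection{Inapproximability of clustering into graphs of bounded diameter}\label{sec:diameter}

The algorithm of~\cite{SD26} measures the diameter of a cluster in a metric fixed in advance, which gives a hereditary rule. The situation is entirely different if short paths must lie inside the leaf.

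\begin{theorem}\label{thm:diameter}
Fix $d\ge2$ and $\epsilon>0$, and let $\cF$ be the class of graphs in which every two vertices are joined by a path with at most $d$ edges. It is NP-hard to approximate \textsc{HC-$\cF$} within $n^{1-\epsilon}$, even with unit costs and weights.
\end{theorem}
\begin{proof}
We reduce from \textsc{Set Splitting}~\cite{GJ79}. Given nonempty sets $C_1,\dots,C_m\subseteq X$ with $m\ge2$, it asks whether $X$ can be split into two parts that both meet every $C_i$. Define a graph $K$ as follows.
\begin{itemize}
\item It has disjoint cliques $B=\{b_1,\dots,b_m\}$, $M=\{g_{ik}\colon i\ne k\}$ and $A^r=\{a_1^r,\dots,a_m^r\}$ for $0\le r\le d-2$, and one more vertex $p$.
\item Each $g_{ik}$ is adjacent to $a_i^0$, $b_k$ and $p$. Each $a_i^r$ with $r\ge1$ is adjacent to $a_i^{r-1}$.
\end{itemize}
Take two copies $K_1,K_2$ of $K$ and add the elements of $X$ as vertices. In both copies, join $x\in X$ to all of $M$, and to $a_i^0$ and $b_i$ whenever $x\in C_i$. Finally, replace every vertex of $K_1$ and $K_2$ by a clique of $N\ge|X|$ twins. The resulting graph $G$ has $n\le3|K|N$ vertices, where $|K|$ is the number of vertices of $K$.

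\emph{YES case.} Assign the two parts of a splitting to $K_1$ and $K_2$. At the root, delete the edges from each $x$ to the copy it was not assigned to. This costs at most $n|X||K|N$. In each of the two components, the vertices outside $A^1,\dots,A^{d-2}$ induce a graph of diameter at most $2$. Indeed, $A^0$ and $B$ are cliques, $a_i^0$ and $b_i$ have a common neighbor in $C_i$, and every other nonadjacent pair has a common neighbor in $M$. Moreover, $a_i^r$ is within distance $d-2$ of $a_i^0$ and within distance $d-1$ of every $a_k^{r'}$. So both components belong to $\cF$.

\emph{NO case.} Suppose that some tree costs less than $N^3/16$. Let $E'$ be the set of edges it deletes from clusters with at least $N/2$ vertices. Then $|E'|<N^2/8$. Every clique of twins has more than $3N/4$ vertices in one component of $G\setminus E'$, since otherwise each twin would be separated from at least $N/4$ others. For adjacent cliques these components coincide, as $(3N/4)^2>|E'|$. Since $K$ is connected, for $s=1,2$ one component $H_s$ meets all twin cliques of $K_s$. It has more than $N/2$ vertices, so it is a leaf and has diameter at most $d$.

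In $G$, the distance from $A^{d-2}$ in $K_1$ to the twins of $p$ in $K_2$ is at least $d+1$. Hence $H_1\ne H_2$. Now consider a path of length at most $d$ in $H_s$ from a twin of $a_i^{d-2}$ to a twin of $b_i$, both in $K_s$. It needs $d-2$ edges to reach $A^0$ and two more to reach $B$. So it enters $A^0$ at a twin of $a_i^0$ and continues through a common neighbor of $a_i^0$ and $b_i$, which must be an element of $C_i$. Thus $H_1$ and $H_2$ both meet every $C_i$, and $X$ can be split, a contradiction.

The gap between the two cases is at least $N/(48|X||K|^2)$. It exceeds $n^{1-\epsilon}$ when $N$ is a sufficiently large polynomial in $|X||K|$.
\end{proof}

\section{Conclusions}

For every hereditary halting rule, the achievable flat and hierarchical ratios $\alpha$ and $\gamma$ satisfy
\[
\Omega(\alpha/\log n)\ \le\ \gamma\ \le\ \bigo(\alpha\sqrt{\log n}).
\]
For priced rules the upper bound is $\bigo(\alpha+\sqrt{\log n})$, with no factor on the loss. Up to constants, no nontrivial hereditary class admits a better ratio than classical \textsc{HC}.

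Two questions remain open. We do not know whether the additive bound holds for an arbitrary flat algorithm. We also do not know whether the factor $\log n$ in Theorem~\ref{thm:converse} can be reduced. Replacing it by $o(\sqrt{\log n})$ for all rules would give an $o(\log n)$-approximation for \textsc{Correlation Clustering}.

\end{document}
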